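# What a Markov Blanket Reveals in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanket-based causal discovery learns a partial ancestral graph (PAG) on the Markov blanket of a variable and retains the parts that must agree with the global PAG. The LoCaLS algorithm of Li et al. (2026a) rests on sufficient conditions for such agreement. We give necessary and sufficient conditions, for every edge and every edge mark, allowing both latent variables and selection bias. The guaranteed edges can be found by one graph search, and the guaranteed marks, circles included, in polynomial time. For every other feature, we construct a causal system with the same blanket and the same local PAG in which that feature fails. We then show that the part without a guarantee can be very expensive to learn. On maximal ancestral graphs with $n$ vertices and maximum degree three, learning the local PAG from the blanket can require $2^{\Omega(n)}$ independence tests, although polynomially many suffice for the global PAG.

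## 1 Introduction

Many studies concern the causes and effects of one variable among thousands. A common strategy is to find the Markov blanket of a variable $X$, learn a causal graph on it, keep what can be trusted, and move to a neighboring blanket (Wang et al., 2014; Xie et al., 2024). Li et al. (2026a) carried this strategy to systems with latent variables and selection bias.

Restricting attention to a blanket hides all other variables, so the local graph can gain edges and lose orientations. Li et al. ask which of its features must hold globally. They certify three kinds: edges at $X$, uncovered collider paths starting at $X$, and unshielded colliders at $X$. This list can omit most of the reliable information.

**Example 1 (Reliable Edges That Are Discarded).** Let $X$ and $W$ be nonadjacent parents of each vertex of a complete DAG on $V_1,\dots,V_k$. The local PAG has edges $X$ ∘→ $V_i$, $W$ ∘→ $V_i$ and $V_i$ ∘–∘ $V_j$. The three conditions above certify $2k$ edges. Our results show that the other $\binom k2$ edges, with both of their circles, also occur in every compatible global PAG.

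This leads to the question we study.

> ★ *Exactly how much of the global PAG does the PAG of a Markov blanket determine, and what does that PAG cost to learn?*

Our contributions are as follows.

- We characterize the guaranteed edges (Theorem 1). An explicit construction shows that any other edge can be spurious.
- We characterize the guaranteed marks (Theorems 2 and 3). The main tool transplants orientations of the local graph into an arbitrary, unseen global graph.
- We show that learning the local PAG can be exponentially harder than learning the global one (Theorem 4). The bound applies to LoCaLS with any sound and complete local learner.

## 2 Related Work

**Local causal structure learning.** Wang et al. (2014) related local and global structure for DAGs. Xie et al. (2024) did so with latent variables, and Li et al. (2026a) added selection bias. A later preprint (arXiv:2612.36205) treats cyclic models and shows by example that one blanket can miss tails. Li et al. (2026b) use marginal graphs for global learning by decomposition. The sufficiency half of our Theorem 1 uses the separating-set argument of Spirtes et al. (1999), as does Lemma 8 of Li et al. (2026a).

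**Markov equivalence.** We rely on the equivalence criteria of Spirtes and Richardson (1996) and Zhao et al. (2005), and on the structure theory of Zhang (2008). The representatives in Lemma 1 follow Ali et al. (2005) and Zhang and Spirtes (2005). Wang et al. (2023) orient a PAG when the marks at some vertices are supplied as background knowledge. Here we must instead determine which marks the unseen variables could supply.

**Numbers of tests.** FCI+ learns the PAG of a degree-$\Delta$ model with $O(n^{2(\Delta+2)})$ tests (Claassen et al., 2013). Zhang et al. (2024) and Franquesa Monés et al. (2026) prove exponential lower bounds by hiding one independence in a large clique. We use their idea, with a clique that is created by restriction to a blanket.

We know of no earlier necessary and sufficient condition for the edges or marks of a blanket's PAG to hold globally.

## 3 Preliminaries

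### 3.1 Ancestral Graphs

We use the standard terminology of maximal ancestral graphs (MAGs), with edges →, ↔ and —. A PAG displays all invariant marks of a Markov equivalence class and shows circles elsewhere. An asterisk stands for any mark.

A vertex $A$ is *anterior* to $B$ if $A=B$ or some path from $A$ to $B$ has a tail at the start of each edge. Write $\mathrm{Ant}(\mathbf W)$ for the vertices anterior to some member of $\mathbf W$. A *collider path* has only colliders in its interior; a single edge counts. The *augmented graph* joins the endpoints of every collider path. A path $\langle W,Q_1,\dots,Q_k,V,Y\rangle$ with $k\ge1$ *discriminates* $V$ if $W,Y$ are nonadjacent and each $Q_i$ is a collider and a parent of $Y$.

Facts (M1)–(M3) are from Richardson and Spirtes (2002, Theorem 3.18 and Section 4).

- **(M1)** $\mathbf Z$ m-separates $A$ and $B$ in $\mathcal M$ if and only if it separates them in the augmented graph of $\mathcal M[\mathrm{Ant}(\{A,B\}\cup\mathbf Z)]$.
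- **(M2)** The m-separations within a vertex set $\mathbf R$ are those of the *marginal* MAG $\mathcal M_{\mathbf R}$. In it, $A$ and $B$ are adjacent if and only if the augmented graph of $\mathcal M[\mathrm{Ant}(\{A,B\})]$ has an $A$–$B$ path with no interior vertex in $\mathbf R$. The mark at $A$ is a tail if and only if $A$ is anterior to $B$ in $\mathcal M$. Edges of $\mathcal M$ within $\mathbf R$ keep their marks.
- **(M3)** An ancestral graph is maximal if and only if no two nonadjacent vertices are joined by an *inducing path*, that is, a collider path each of whose colliders is an ancestor of an endpoint. An inducing path with a collider has only bidirected edges.
- **(M4)** Two MAGs are equivalent if and only if they have the same adjacencies and unshielded colliders, and a vertex discriminated by the same path in both has the same collider status (Spirtes and Richardson, 1996).
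- **(M5)** Two MAGs are equivalent if and only if every collider path of either has a subsequence, with the same endpoints, that is a collider path of the other. This restates the minimal collider path criterion of Zhao et al. (2005).

A vertex of a PAG is *headed* if it carries an arrowhead. The *circle components* are the components formed by the ∘–∘ edges. We use two facts from Zhang (2008, Theorem 2 and Appendix A).

- **(P1)** If $A$ ∗→ $B$ ∘–∗ $C$, then $A$ ∗→ $C$. Vertices in one circle component receive arrowheads from the same vertices and have the same spouses. No endpoint of an edge –∘ or — is headed.
- **(P2)** Circle components are chordal induced subgraphs. Turn each ∘→ and –∘ into →, and orient the circle components acyclically without unshielded colliders. The result is a MAG in the class, which we call *canonical*.

By chordality, any clique of a circle component can be put first, in any order. By (P1), if $V$ is headed and an edge $VW$ has no arrowhead at $V$, then $W$ is headed.

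### 3.2 Problem Formulation

We assume the Markov and faithfulness conditions and an independence oracle. The set $\mathrm{MB}^+(X,\mathcal M)$ consists of $X$ and the vertices joined to it by collider paths. It is the same in equivalent MAGs (Li et al., 2026a, Proposition 1).

Fix such a set $\mathbf R$, and put $b=|\mathbf R|-1$. Let $\mathcal L$ be the PAG of the marginal on $\mathbf R$, and $[\mathcal L]$ its class. The words "headed" and "canonical" refer to $\mathcal L$ unless stated otherwise.

**Definition 1 (Extension).** An *extension* is a MAG $\mathcal M$ on a finite superset of $\mathbf R$ such that $\mathrm{MB}^+(X,\mathcal M)=\mathbf R$ and $\mathcal M_{\mathbf R}\in[\mathcal L]$.

**Definition 2 (Guaranteed Feature).** An edge of $\mathcal L$ is *guaranteed* if its endpoints are adjacent in every extension. A mark on a guaranteed edge is *guaranteed* if it appears in the PAG of every extension.

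Every MAG is induced by a DAG with latent and selection variables and has a faithful distribution (Richardson and Spirtes, 2002, Sections 6–7). The extensions are therefore exactly the systems that a learner cannot rule out from $\mathbf R$ and $\mathcal L$.

By (M2), nonadjacencies of $\mathcal L$ hold in every extension, and arrowheads and tails on guaranteed edges are guaranteed (compare Li et al., 2026a, Corollary 2). It remains to decide the edges and the circles.

## 4 Limits of Blanket-Based Learning

> ★ **Q1.** *Which edges of $\mathcal L$ are guaranteed?*
>
> ★ **Q2.** *Which circles of $\mathcal L$ remain circles however many further variables are examined?*

Sections 4.1 and 4.2 answer these questions, and Section 4.3 treats cost. All proofs are in Appendix A.

### 4.1 Guaranteed Edges

**Definition 3 (Sealed Set).** For a MAG or PAG $\mathcal G$, let $\Sigma(\mathcal G)$ be the set of last vertices of walks
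$$X\;{*}\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_k,\qquad k\ge1 .$$
Write $\Sigma=\Sigma(\mathcal L)$. Note that $X\in\Sigma(\mathcal G)$ exactly when $X$ has a spouse.

**Theorem 1 (Guaranteed Edges).** *An edge of $\mathcal L$ is guaranteed if and only if at least one of the following holds:*

1. *it is incident to $X$;*
2. *it has an arrowhead at a vertex of $\Sigma$;*
3. *both its endpoints lie in $\Sigma$.*

In Example 1, $\Sigma=\{V_1,\dots,V_k\}$, so every edge is guaranteed. The theorem also certifies the edge $D$ ∘→ $K$ that is discarded in the first step of the running example of Li et al. (2026a, Fig. 5).

All the counterexamples needed for necessity come from one construction. In a MAG $\mathcal N$, call an edge *protected* if it is incident to $X$ or has an arrowhead in $\Sigma(\mathcal N)$. Call a vertex *exposed* if it lies outside $\Sigma(\mathcal N)\cup\{X\}$.

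**Definition 4 (Extremal Extension).** For $\mathcal N\in[\mathcal L]$, form $\mathcal N^*$ as follows.

1. Subdivide each unprotected edge with a new vertex $W$. Thus $A\to B$ becomes $A\to W\to B$, $A\leftrightarrow B$ becomes $A\leftarrow W\to B$, and $A$ — $B$ becomes $A$ — $W$ — $B$.
2. Give two new parents to each exposed vertex that has no undirected edge.
3. Place every other exposed vertex on an undirected 4-cycle with three new vertices.

### 4.2 Guaranteed Marks

We first show that the blanket loses no arrowhead on an edge touching the sealed set.

**Theorem 2 (Arrowhead Completeness).** *If an edge of $\mathcal L$ has an endpoint in $\Sigma$ and is present in an extension, then it has the same arrowheads in $\mathcal L$ and in the PAG of that extension.*

A circle may still become a tail. To say when, we need the following notions.

**Definition 5 (Core and Entry Set).**

- $\mathbf F$ is the set of vertices outside $\Sigma$ joined to $X$ by an edge with no arrowhead.
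- The *core* $\mathbf C$ is $\Sigma\cup\{X\}$ if $\mathbf F=\emptyset$, and $\Sigma$ otherwise.
- $X$ is *selectable* if it is not headed and $|\mathbf F|\ge2$.
- $U$ *reaches* $B$ if $U=B$ or $\mathcal L$ has a path from $U$ to $B$ with no arrowhead pointing back toward $U$.
- The *entry set* $\mathbf E(B)$ consists of all $V\notin\mathbf C$ with an edge $V$ ∗→ $U$ such that $U\in\mathbf C$ reaches $B$.
- $A$ *can avoid* $\mathbf T$ if, in some member of $[\mathcal L]$, $A$ is anterior to no vertex of $\mathbf T$.

**Theorem 3 (Guaranteed Circles).** *A circle at $A$ on a guaranteed edge $AB$ is guaranteed if and only if one of the following holds.*

- **(a)** *The edge is $A$ ∘–∘ $B$, and $A,B\in\Sigma$.*
- **(b)** *The edge is $A$ ∘→ $B$, $A\in\mathbf C$, and $A$ can avoid $\{B\}\cup\mathbf E(B)$.*
- **(c)** *The edge is $A$ ∘→ $B$, $A=X\notin\mathbf C$, $X$ is not selectable, and for every maximal clique $\mathbf K$ of $\mathbf F$, $X$ can avoid*
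$$\{B\}\cup\mathbf K\cup\big(\mathbf E(B)\setminus(\mathbf F\cup\{X\})\big).$$
- **(d)** *The edge is $B$ –∘ $A$, $A=X$, $\mathbf F=\{B\}$, and $B$ has an undirected edge in $\mathcal L$.*

The idea behind (b) is that unseen variables can make the entry vertices definite ancestors of $B$. The circle disappears if $A$ must be an ancestor of $B$ or of one of them, and the theorem says that nothing else can remove it. Selection bias adds one mechanism: when $X$ is selectable, unseen variables can turn every circle at $X$ into a tail.

**Example 2.** Consider the DAG with edges
$$\{X,W\}\to\{U_1,U_2,B\},\qquad \{U_1,U_2\}\to\{Z,B\},\qquad Z\to B .$$
Here $\Sigma=\{U_1,U_2,B\}$, $\mathbf F=\emptyset$ and $\mathbf E(B)=\{W,Z\}$. Making all edges at $B$ bidirected gives an equivalent MAG by (M5), so $\mathcal L$ contains $X$ ∘→ $B$.

In every member of the class, $X$ is a noncollider between $U_1$ and $U_2$, and $U_i\to Z$. Hence $X$ cannot avoid $Z$, and the circle is not guaranteed. One extra parent of $Z$ turns it into a tail. If $U_2$ is deleted, both edges at $X$ can be made bidirected, and the circle is guaranteed.

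**Remark 1.** In Example 2 no other vertex reaches $X$, so LoCaLS halts after one blanket. Its stopping rule can therefore miss a tail. Our proofs do not use Theorems 4 and 5 of Li et al. (2026a).

### 4.3 Complexity Analysis

The set $\Sigma$, and with it the guaranteed edges, can be found in linear time. Conditions (b) and (c) require no enumeration of $[\mathcal L]$. By Proposition 1 in Appendix A.4, they are decided by the PAGs of at most $\max(1,|\mathbf F|)$ extremal extensions, each with $O(b^2)$ vertices. The PAG of a given MAG can be computed in polynomial time (Zhang, 2008; Claassen and Bucur, 2022). Thus all guaranteed information can be extracted from $\mathcal L$ in polynomial time, with no further tests.

Obtaining $\mathcal L$ can be much harder.

**Theorem 4 (Cost of the Local PAG).** *Let $\Delta\ge3$, and let $b$ be a positive multiple of $\Delta-1$. There is a family of MAGs on $n=3b$ vertices, all with maximum degree at most $\Delta$ and the same blanket of $X$ of size $b$, with the following property. Any algorithm that tests only within $\mathrm{MB}^+(X)$, and returns the local PAG with probability at least $2/3$ on each member, makes at least*
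$$\tfrac1{12}\,2^{\,b(\Delta-2)/(\Delta-1)}$$
*tests in expectation on some member. All members have the same guaranteed adjacencies.*

For $\Delta=3$, the first iteration of LoCaLS therefore needs $\Omega(2^{n/6})$ tests, while FCI+ learns the entire PAG with $O(n^{10})$. Performing every pairwise test in the blanket costs $O(b^22^b)$, so the exponent approaches that of exhaustive search as $\Delta$ grows. The cost comes from deciding one adjacency that carries no guarantee.

## 5 Conclusion and Future Work

We determined which edges and marks of a blanket's PAG hold in every compatible system with latent variables and selection bias. No sound rule based on that PAG can certify any other edge or mark. We also showed that computing the whole local PAG can make local discovery exponentially slower than global discovery.

Our results concern one blanket and an exact oracle. They do not characterize the joint consequences of several overlapping blankets, nor the number of samples needed to recover the guaranteed part.

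## References

- Ali, R. A., Richardson, T. S., Spirtes, P., and Zhang, J. (2005). Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*.
- Claassen, T., and Bucur, I. G. (2022). Greedy equivalence search in the presence of latent confounders. *UAI*.
- Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*.
- Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Li, Z., Zhang, H., Wang, R., Cai, R., Zhang, K., and Xie, F. (2026a). Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866.
- Li, Z., Xie, F., Nie, S., Guo, X., Wang, R., and Zhang, H. (2026b). Divide-and-conquer causal structure learning in the possible presence of latent variables. arXiv:2605.10651.
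- *Local constraint-based causal discovery in the presence of cycles and latent variables* (2026). arXiv:2612.36205.
- Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Spirtes, P., Meek, C., and Richardson, T. (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In *Computation, Causation, and Discovery*.
- Spirtes, P., and Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *Sixth International Workshop on AI and Statistics*.
- Wang, C., Zhou, Y., Zhao, Q., and Geng, Z. (2014). Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis* 77.
- Wang, T.-Z., Qin, T., and Zhou, Z.-H. (2023). Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence* 322.
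- Xie, F., Li, Z., Wu, P., Zeng, Y., Liu, C., and Geng, Z. (2024). Local causal structure learning in the presence of latent variables. *ICML*.
- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence queries. *AISTATS*.
- Zhang, J., and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.
- Zhao, H., Zheng, Z., and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China Series A* 48.

## Appendix A: Proofs

An edge *crosses* a set if exactly one of its endpoints lies in the set. We repeatedly use the following consequence of (M4).

**(U)** Suppose a path is uncovered and has no colliders in a MAG. In any equivalent MAG in which its first edge has an arrowhead at the second vertex, all its later edges are directed forward.

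A shortest directed path is uncovered, since any chord would be directed forward.

### A.1 Structure of the Local PAG

**Lemma 1 (Representatives).**

1. *In a canonical MAG, make every edge between two unheaded vertices undirected. The result, called* flat, *lies in $[\mathcal L]$.*
2. *If $\mathcal N$ is canonical or flat, then $\Sigma(\mathcal N)=\Sigma\cup\{V\in\mathbf F: X\to V\text{ in }\mathcal N\}$.*
3. *Let $\mathcal N\in[\mathcal L]$, and let $\mathbf D$ be closed under descendants in $\mathcal N$ and touch no undirected edge of $\mathcal N$. Some canonical MAG contains every directed edge of $\mathcal N$ and directs every ∘–∘ edge crossing $\mathbf D$ into $\mathbf D$.*
4. *In any MAG, suppose a neighbor $V$ of $X$ has no arrowhead, and all other edges at $X$ are directed out of $X$. Switching between $V$ — $X$ and $V\to X$ gives an equivalent MAG.*

*Proof.* (1) Every edge between an unheaded and a headed vertex is directed toward the latter. So the result is ancestral, and it is maximal by (M3). The only collider paths lost have the form $U\to V\leftarrow W$ with $V$ unheaded, and then $U,W$ are adjacent. Apply (M5).

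(2) The bidirected edges of $\mathcal N$ are those of $\mathcal L$, and each child of $X$ lies in $\Sigma\cup\mathbf F$. No $V\in\mathbf F$ has a spouse $W$. Otherwise (P1) gives $X$ ∘–∘ $V$ and $X\leftrightarrow W$, so $V\in\Sigma$.

(3) First list the vertices having an undirected edge in $\mathcal N$, in an order that creates no unshielded collider on their ∘–∘ edges. Chordality permits this. Then list the remaining vertices in a topological order of $\mathcal N$ with $\mathbf D$ last. Orient the ∘–∘ edges along the list. At a vertex of the second group, each arrowhead so created is present in $\mathcal N$, so no unshielded collider arises.

(4) Both graphs are ancestral, and they have the same collider paths and inducing paths. Apply (M3) and (M5). ∎

**Lemma 2 (Closure).** *If $A\in\Sigma$ and $A$ ∘–∗ $B$, then $B\in\Sigma$.*

*Proof.* For $A$ ∘–∘ $B$ this follows from (P1). Otherwise the edge is $A$ ∘→ $B$, since $A$ is headed. Take a counterexample whose walk $X=V_0,\dots,V_k=A$ in Definition 3 is shortest.

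Since $B\notin\Sigma$, there is no edge $X$ ∗→ $B$. Let $j<k$ be the largest index for which $\mathcal L$ lacks $V_j\to B$. The marks at $V_{j+1}$ show that $V_j\ne B$.

If $j=k-1$, then (P1) gives $V_j$ ∗→ $B$. If $j<k-1$, then $V_j$ and $B$ are adjacent. Otherwise $\langle V_j,\dots,V_k,B\rangle$ would discriminate $A$ in every member of the class, making the mark at $A$ invariant. Since $V_j$ ∗→ $V_{j+1}\to B$, we again get $V_j$ ∗→ $B$.

Now $j=0$ or $V_j\leftrightarrow B$ would put $B$ in $\Sigma$. So $j\ge1$ and $V_j$ ∘→ $B$, which is a shorter counterexample. ∎

Consequently, every edge crossing $\Sigma$ or $\mathbf C$ is of type → or ∘→. Also, $X\in\Sigma$ implies $\mathbf F=\emptyset$.

### A.2 Proof of Theorem 1

In any MAG, $\mathrm{MB}^+(X)$ consists of $X$ and the endpoints of the protected edges.

**Lemma 3 (Protected Edges).** *An extension $\mathcal M$ and its marginal $\mathcal N=\mathcal M_{\mathbf R}$ have the same sealed set and the same protected edges.*

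*Proof.* The protected edges of $\mathcal M$ lie within $\mathbf R$, so they belong to $\mathcal N$.

Conversely, take an edge $AB$ of $\mathcal N$ such that either $B=X$, or $B\in\Sigma(\mathcal M)$ and the mark at $B$ is an arrowhead. We claim that all neighbors of $B$ in the augmented graph of $\mathcal M[\mathrm{Ant}(\{A,B\})]$ lie in $\mathbf R$. For $B=X$ this is immediate. In the other case, $B$ has no child or undirected neighbor in this anterior set. Every collider path from $B$ in it therefore consists of protected edges, which proves the claim.

The path given by (M2) is thus a single edge. Applying (M2) to the full vertex set shows that $A,B$ are adjacent in $\mathcal M$. Induction along walks gives $\Sigma(\mathcal N)=\Sigma(\mathcal M)$, and the lemma follows. ∎

**Lemma 4 (Extremal Extension).** *$\mathcal N^*$ is an extension with marginal $\mathcal N$, and its edges within $\mathbf R$ are exactly the protected edges of $\mathcal N$. Let $\mathcal M'$ be equivalent to $\mathcal N^*$, let $\mathcal N'=\mathcal M'_{\mathbf R}$, and let $V$ be exposed in $\mathcal N$. Then every tail at $V$ in $\mathcal N$ is a tail in $\mathcal N'$. Moreover:*

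1. *if $V$ has no undirected edge in $\mathcal N$, its children and descendants in $\mathcal N$ remain such in $\mathcal N'$;*
2. *otherwise, $V$ has no arrowhead in $\mathcal M'$.*

*Proof.* The construction preserves anterior relations on $\mathbf R$ and gives an ancestral graph. Subdividing vertices are noncolliders, and the other new vertices lie on no path between vertices of $\mathbf R$. So the m-separations within $\mathbf R$ are unchanged.

All bidirected edges of $\mathcal N^*$ lie within $\Sigma(\mathcal N)$. An inducing path made of them is inducing in $\mathcal N$. Its endpoints are therefore joined by an edge, which is protected and has been kept. Hence $\mathcal N^*$ is a MAG with marginal $\mathcal N$. No new edge touches $X$ or has an arrowhead in $\Sigma(\mathcal N)$, so the blanket is unchanged.

In case 1, the two new parents form an unshielded collider, so their arrowheads at $V$ persist in $\mathcal M'$. By (U), each edge out of $V$, subdivided or not, remains directed. Applying (U) to shortest directed paths in $\mathcal N$ gives the claim about descendants.

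In case 2, an arrowhead on the 4-cycle would propagate to a directed cycle by (U). So the cycle is undirected in $\mathcal M'$, and $V$ has no arrowhead. Subdividing vertices remain noncolliders, so $V$ is anterior in $\mathcal M'$ to each of its neighbors in $\mathcal N$. ∎

*Proof of Theorem 1.* An edge satisfying one of the three conditions is protected in every member of $[\mathcal L]$. By Lemma 3 it is guaranteed.

Suppose $AB$ satisfies none of them. By Lemma 2, any endpoint in $\Sigma$ has a tail on this edge. Choose a flat MAG $\mathcal N$ in which no vertex of $\{A,B\}\cap\mathbf F$ is a child of $X$. If $X$ is unheaded, any flat MAG will do. If $X$ is headed, this set is a clique in the circle component of $X$, and we put it first. By Lemma 1(2), $AB$ is unprotected in $\mathcal N$, so it is absent from $\mathcal N^*$. ∎

### A.3 Proof of Theorem 2

**Lemma 5 (Transplantation).** *Let $\mathcal M$ be an extension, $\mathcal N=\mathcal M_{\mathbf R}$, $\mathcal N'\in[\mathcal L]$, and $\mathbf H\subseteq\Sigma(\mathcal N)\cup\{X\}$. Suppose that every edge crossing $\mathbf H$ is directed, in the same direction, in $\mathcal N$ and $\mathcal N'$. Suppose also that $\mathcal N'$ has no undirected edge within $\mathbf H$. Then giving the edges of $\mathcal M$ within $\mathbf H$ their marks from $\mathcal N'$ produces a MAG $\mathcal M'$ equivalent to $\mathcal M$.*

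*Proof.* By Lemma 3, the edges within or into $\mathbf H$ are the same in $\mathcal M$ and $\mathcal N$, and likewise in $\mathcal M'$ and $\mathcal N'$. All edges of $\mathcal M$ crossing $\mathbf H$ are directed. An edge of $\mathcal N$ that touches $\mathbf H$ but is absent from $\mathcal M$ must be directed out of $\mathbf H$.

*Ancestors.* Consider a directed path in $\mathcal N$ or $\mathcal N'$ whose first edge, and no other, crosses $\mathbf H$. A shortest directed subsequence with the same endpoints is uncovered and also starts with a crossing edge. By (U), it is directed in both graphs. This has two consequences.

1. A vertex outside $\mathbf H$ has the same descendants in $\mathcal M$ and $\mathcal M'$. To see this, apply the observation to each maximal run of a directed path within $\mathbf H$, together with the preceding vertex, which lies in $\mathbf R$.
2. A directed path or cycle of $\mathcal M'$ with both ends in $\mathbf H$ yields a nontrivial directed walk in $\mathcal N'$ with the same ends. Indeed, an excursion from $\mathbf H$ is unchanged from $\mathcal M$, and its last vertex outside $\mathbf H$ lies in $\mathbf R$. By (M2), its vertices in $\mathbf R$ form a directed path in $\mathcal N$. Apply the observation up to that last vertex, and then use the entering edge.

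*$\mathcal M'$ is a MAG.* Every bidirected path lies wholly inside or wholly outside $\mathbf H$. By (1) and (2), a directed cycle, an almost directed cycle, or an inducing path between nonadjacent vertices would give one in $\mathcal M$ or $\mathcal N'$. Marks at the endpoints of undirected edges are unchanged.

*Unshielded colliders.* Let $\langle A,V,B\rangle$ be an unshielded collider in one of $\mathcal M,\mathcal M'$. Its marks are unchanged unless $V$ and an endpoint, say $A$, lie in $\mathbf H$. In that case $B\in\mathbf R$. If $A,B$ are nonadjacent in $\mathcal N$, apply (M4) to $\mathcal N,\mathcal N'$. Otherwise $B\notin\mathbf H$, and $A\to B\to V$ in both $\mathcal N$ and $\mathcal N'$. This forces $A\to V$ in both, so the collider is shared.

*Discriminating paths.* Let $\langle W,Q_1,\dots,Q_k,V,Y\rangle$ discriminate $V$ in both $\mathcal M$ and $\mathcal M'$. Since $Q_k\to Y$, the vertex $V$ is a collider exactly when $V\leftrightarrow Y$. Suppose its status differs. Then $V,Y\in\mathbf H$.

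In the graph where $V$ is a collider, the $Q_i$ are joined to $V$ by a bidirected path, so they lie in $\mathbf H$. All edges of the configuration therefore occur in $\mathcal N$ and $\mathcal N'$. If $W,Y$ were adjacent there, the edge would be $Y\to W$, which contradicts $W$ ∗→ $Q_1\to Y$. So the path discriminates $V$ in both $\mathcal N$ and $\mathcal N'$, with different statuses. This is impossible.

Equivalence now follows from (M4). ∎

**Lemma 6 (Normal Form).** *Every extension is equivalent to one whose marginal $\mathcal N$ agrees with some canonical MAG $\mathcal N^\circ$ on all edges touching $\Sigma(\mathcal N)$. Unless $X$ is selectable, they also agree on all edges at $X$.*

*Proof.* Choose $\mathcal M$ canonical for the *global* PAG, so that its bidirected and undirected edges are invariant. By Lemma 1(3), some canonical $\mathcal N^\circ$ contains all directed edges of $\mathcal N=\mathcal M_{\mathbf R}$.

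Lemma 5 applies with $\mathbf H=\Sigma(\mathcal N)$ and $\mathcal N'=\mathcal N^\circ$. The transplant cannot alter a bidirected edge of $\mathcal M$, since those edges are invariant. This proves the first claim.

The remaining edges at $X$ are directed into $X$, and hence shared with $\mathcal N^\circ$, or undirected. If $X$ is not selectable, it has at most one undirected edge. By Lemma 1(4), a single such edge would not be invariant, so there is none. ∎

*Proof of Theorem 2.* Put the extension in normal form. The edges crossing $\Sigma$ are directed identically in all canonical MAGs. So Lemma 5 applies with $\mathbf H=\Sigma$ and any canonical $\mathcal N'$.

Each circle on an edge touching $\Sigma$ is a tail in some canonical MAG, and hence in some MAG equivalent to the extension. It cannot be an arrowhead of the global PAG. Arrowheads and tails of $\mathcal L$ persist by (M2). ∎

### A.4 Proof of Theorem 3

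We first define the *test MAGs*. If $\mathbf F=\emptyset$ or $X$ is selectable, take one arbitrary canonical MAG. Otherwise, for each maximal clique $\mathbf K$ of $\mathbf F$, take a canonical MAG in which the parents of $X$ in $\mathbf F$ are exactly $\mathbf K$.

These MAGs exist. If all edges from $X$ to $\mathbf F$ are ∘–∘, put $\mathbf K$ first and $X$ next. If not, then $X$ is unheaded and $\mathbf F=\{V\}$. Parts 1 and 4 of Lemma 1 show that the edge is $V$ –∘ $X$, so any canonical MAG works. By chordality, there are at most $\max(1,|\mathbf F|)$ test MAGs.

Write $\mathbf J$ for the circle component of $X$.

**Proposition 1.** *Let $A$ ∘→ $B$ be an edge of $\mathcal L$ such that $A\in\mathbf C$, or $A=X$ and $X$ is not selectable. The following are equivalent:*

1. *the circle is guaranteed;*
2. *the circle appears in the PAG of $\mathcal N^*$ for every test MAG $\mathcal N$;*
3. *condition (b) or (c) of Theorem 3 holds.*

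*Proof.* We have $B\in\Sigma$ by Definition 3 or Lemma 2, so the edge is guaranteed. Clearly 1 implies 2.

**(2 ⇒ 3).** Fix a test MAG $\mathcal N$. Some MAG equivalent to $\mathcal N^*$ contains $A\leftrightarrow B$. Let $\mathcal N'$ be its marginal. We show that $\mathcal N'$ witnesses the required avoidance.

For $V\in\mathbf E(B)$, take a shortest walk in $\mathcal L$ from $V$ to $B$ that starts with → or ∘→ and has no backward arrowhead. All its later edges are →. Otherwise, at the first exception we would have $U$ ∗→ $U'$ ∘–∗ $U''$, and (P1) would give $U$ ∗→ $U''$. That edge is not bidirected, because some canonical MAG has $U\to U'\to U''$. It would therefore shorten the walk.

So $V$ is an ancestor of $B$ in $\mathcal N$. If $V$ is exposed, the same holds in $\mathcal N'$ by Lemma 4. Hence $A$ is anterior in $\mathcal N'$ to no exposed member of $\mathbf E(B)$. By Lemma 1(2), any other member lies in $\mathbf F\cup\{X\}$, and there is none when $\mathbf F=\emptyset$. Assume from now on that $\mathbf F\ne\emptyset$.

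*Case $A=X$.* The vertices of $\mathbf K$ are exposed, so they keep their tails toward $X$. Since $X$ has an arrowhead in $\mathcal N'$, they are parents of $X$ there. This gives (c).

*Case $A\in\Sigma$.* Suppose $A$ is anterior in $\mathcal N'$ to some $V\in\mathbf E(B)\cap(\mathbf F\cup\{X\})$. Every vertex on the path is headed. So $X$ is headed, $\mathbf F\subseteq\mathbf J$, and $\mathbf J\cap\Sigma=\emptyset$.

Let $W$ be the first vertex of $\mathbf K$, and let $V'$ be a vertex from which the path enters $\mathbf J$. By (P1), $\mathcal L$ contains $V'\to W$ or $V'$ ∘→ $W$. Either $V'\in\Sigma$, and Lemma 2 excludes the circle, or $V'$ is exposed. In both cases $V'\to W$ in $\mathcal N'$.

In $\mathcal N$, the exposed vertex $W$ is an ancestor of the rest of $\mathbf J$, and hence of $B$. By Lemma 4 it remains an ancestor of $B$ in $\mathcal N'$. This contradicts $A\leftrightarrow B$, and (b) follows.

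**(3 ⇒ 1).** Take any extension in normal form, with $\mathcal N$ and $\mathcal N^\circ$ as in Lemma 6. It contains $A\to B$. We construct an equivalent MAG containing $A\leftrightarrow B$.

In case (b), put $\mathbf H=\mathbf C$. In case (c), let $\mathbf K_0$ be the clique of parents of $X$ in $\mathbf F$ in $\mathcal N^\circ$, and put
$$\mathbf H=\Sigma\cup\{X\}\cup(\mathbf F\setminus\mathbf K_0)=\Sigma(\mathcal N)\cup\{X\}.$$
In both cases, the edges of $\mathcal N$ crossing $\mathbf H$ are directed as in $\mathcal N^\circ$.

Let $\mathcal N'\in[\mathcal L]$ witness the avoidance, in case (c) for a maximal clique containing $\mathbf K_0$. Let $\mathbf D$ consist of $A$ and its descendants in $\mathcal N'$. Since $A\leftrightarrow B$ there, $\mathbf D$ touches no undirected edge.

*Step 1: construction.* Apply Lemma 1(3) to $\mathcal N'$ and $\mathbf D$ to obtain $\mathcal N_1$. In case (c), reorient the edges within $\mathbf J\setminus\mathbf D$ as in $\mathcal N^\circ$. The graph $\mathcal N_1$ remains canonical, because these vertices receive no ∘–∘ edge from $\mathbf D$.

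Consider an edge $V\to U$ of $\mathcal N_1$ with $V\in\mathbf D$ and $U\notin\mathbf D$. It has an arrowhead at $V$ in $\mathcal N'$, and it is not ∘–∘ in $\mathcal L$. So it is $V$ ∘→ $U$ in $\mathcal L$ and $V\leftrightarrow U$ in $\mathcal N'$. *Convert* it to $V\leftrightarrow U$ whenever $U$ reaches $B$. Call the result $\mathcal N_2$. It contains $A\leftrightarrow B$.

In case (c), no converted edge has $U\in\mathbf J\cup\mathbf F$. Otherwise (P1) would give $V$ ∗→ $X$, although $V$ is a descendant of $X$ in $\mathcal N'$. Also, $\mathbf J$ has no spouses in $\mathcal L$, since $X\notin\Sigma$. Hence no vertex of $\mathbf J\setminus\mathbf D$ has a spouse in $\mathcal N_2$.

*Step 2: $\mathcal N_2\in[\mathcal L]$.* The directed edges of $\mathcal N_2$ belong to $\mathcal N_1$, and no new arrowhead meets an undirected edge. For a converted edge, every directed path from $V$ to $U$ in $\mathcal N_1$ leaves $\mathbf D$ along a converted edge. So $\mathcal N_2$ is ancestral.

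Every collider path of $\mathcal N_1$ is one of $\mathcal N_2$. Conversely, a collider path of $\mathcal N_2$ without bidirected edges is one of $\mathcal N_1$.

On any other collider path of $\mathcal N_2$, each collider has a spouse in $\mathcal N_2$, and hence in $\mathcal N'$. Such a vertex has no undirected edge in $\mathcal N'$ and is unaffected by the reorientation. All its tails in $\mathcal N'$ therefore persist in $\mathcal N_2$. So the path is a collider path of $\mathcal N'$. By (M5), it has a subsequence with the same endpoints that is a collider path of $\mathcal N_1$.

If the original path is inducing in $\mathcal N_2$, this subsequence is inducing in $\mathcal N_1$. Thus $\mathcal N_2$ is maximal, and it is equivalent to $\mathcal N_1$ by (M5).

*Step 3: no converted edge crosses $\mathbf H$.* Let $V$ ∘→ $U$ be converted.

Suppose $U\in\mathbf H$ and $V\notin\mathbf H$. Then $U\in\mathbf C$, by Step 1 in case (c). So $V$ belongs to the avoided set, which contradicts $V\in\mathbf D$.

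Suppose $V\in\mathbf H$. If $V\in\Sigma\cup\{X\}$, then $U\in\Sigma$. Otherwise $V\in\mathbf F$, and $X\to V\leftrightarrow U$ in $\mathcal N'$. The circle at $V$ forces $X$ and $U$ to be adjacent. Since $X\to V\to U$ in $\mathcal N_1$, that graph contains $X\to U$. This edge leaves $\mathbf D$, so it is $X$ ∘→ $U$ in $\mathcal L$. Again $U\in\Sigma\subseteq\mathbf H$.

*Step 4: the other crossing edges agree with $\mathcal N^\circ$.* Canonical MAGs differ only on ∘–∘ edges, and these cross $\mathbf H$ only in case (c). Such an edge lies in $\mathbf J$. It joins some $V\in\{X\}\cup(\mathbf F\setminus\mathbf K_0)$ to a vertex $W$ that is in $\mathbf K_0$ or is nonadjacent to $X$.

If neither endpoint is in $\mathbf D$, the edge was oriented as in $\mathcal N^\circ$. Otherwise there are two possibilities.

- If $W\in\mathbf K_0$, then $W\notin\mathbf D$. So $V\in\mathbf D$ and $W\to V$, as in $\mathcal N^\circ$.
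- If $W$ is nonadjacent to $X$, then $\mathcal N^\circ$ contains $X\to V\to W$. When $V\notin\mathbf D$, the edge points toward $W\in\mathbf D$. When $V\in\mathbf D$, the graph $\mathcal N'$ contains $X\to V$, and hence $V\to W$ by (U). Either way, $\mathcal N_2$ contains $V\to W$.

Lemma 5 now transplants the edges of $\mathcal N_2$ within $\mathbf H$, including $A\leftrightarrow B$, into the extension. ∎

*Proof of Theorem 3.* We go through the possible positions of the circle.

*$A\notin\Sigma\cup\{X\}$.* Take a flat MAG $\mathcal N$ with $A$ first in its circle component. All circles at $A$ become tails, and $A$ is exposed. By Lemma 4, the mark is an invariant tail in $\mathcal N^*$.

*$A\in\Sigma$.* If the edge is ∘–∘, then $B\in\Sigma$. The proof of Theorem 2 realizes both directions in the class of every extension, which gives (a). Otherwise the edge is ∘→, and Proposition 1 applies.

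*$A=X\notin\Sigma$, with $X$ selectable.* In a flat MAG $\mathcal N$, the vertex $X$ has two exposed undirected neighbors. They are nonadjacent in $\mathcal N^*$. In every equivalent MAG they have no arrowheads, by Lemma 4, and $X$ is a noncollider between them. So $X$ has an undirected edge and no arrowhead. All marks at $X$ are therefore invariant tails.

*$A=X\notin\Sigma$, with $X$ not selectable.* Proposition 1 covers $X$ ∘→ $B$. For any other edge, $B\in\mathbf F$.

If $B$ has no undirected edge in $\mathcal L$, take a canonical MAG with $B\to X$. Then $B$ is exposed, and Lemma 4(1) makes the arrowhead at $X$ invariant in its extremal extension.

Otherwise the edge is $B$ –∘ $X$. Then $X$ is unheaded and $\mathbf F=\{B\}$, which is case (d). Any extension in normal form contains $B\to X$, with all other edges at $X$ directed outward. By (M2), $B$ has an undirected edge in that extension, and so no arrowhead. Lemma 1(4) gives an equivalent MAG with $B$ — $X$. The circle is guaranteed. ∎

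### A.5 Proof of Theorem 4

Write $b=k(\Delta-1)$ and $m=k(\Delta-2)$. If $m=1$, take the family consisting of $X\to Q_1\leftarrow U_1$ and the same graph with $X\to U_1$ added, each padded with isolated vertices. Their local PAGs differ, so a test is needed; the statement about common guaranteed adjacencies concerns the nontrivial range $m\ge2$, which we assume from now on.

*The family.* Every member contains
$$X\to Q_1\leftrightarrow Q_2\leftrightarrow\cdots\leftrightarrow Q_k$$
and vertices $U_1,\dots,U_m$, with each $Q_i$ having its own $\Delta-2$ parents among them. All further vertices are *outer*.

In $\mathcal M_0$, the vertices $U_i$ are children of distinct vertices of one outer directed path. For each $I\subseteq\{3,\dots,m\}$, the graph $\mathcal M_I$ instead has three outer directed paths.

1. The first has $|I|+2$ vertices, each with one child off the path. These children are $U_1$, the $U_i$ with $i\in I$, and the first vertex of the third path.
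2. The second has one child of each $U_i$ with $i\in I$, followed by a final vertex that is a parent of $U_2$.
3. The first vertex of the third path is also a child of $U_2$. It is followed by one parent of each $U_j$ with $j\notin I\cup\{1,2\}$.

There are at most $2m$ outer vertices. Pad each graph with isolated vertices to reach $n=3b$. All degrees are at most $\Delta$. The graphs are acyclic, and bidirected edges join only childless vertices, so they are MAGs.

The blanket of $X$ consists of the $Q_i$ and the $U_i$. By Lemma 3, the edges at the $Q_i$ are unchanged in the marginal, and unshielded colliders give $\Sigma=\{Q_1,\dots,Q_k\}$. By Theorem 1, these edges are exactly the guaranteed ones in every member.

In the marginal of $\mathcal M_0$, the vertices $U_1,U_2$ are adjacent. In $\mathcal M_I$, they are separated by $\{U_i:i\in I\}$, by (M1). So each $\mathcal M_I$ has a different local PAG from $\mathcal M_0$.

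*One test excludes at most one alternative.* Let $\mathbf W\subseteq\mathbf R$ be the set of variables in a test. Let $S(\mathbf W)$ be the set of indices $i$ such that $\mathbf W$ contains $U_i$ or its child among the $Q_j$. We claim that the answer is the same in $\mathcal M_0$ and $\mathcal M_I$ unless
$$S(\mathbf W)=I\cup\{1,2\}.\tag{1}$$

Consider the augmented graphs in (M1). Call a vertex *auxiliary* if it is outer or is some $U_i$ with $i\notin S(\mathbf W)$. Auxiliary vertices are not in $\mathbf W$. The two graphs have the same nonauxiliary vertices and the same edges at $X$ and the $Q_j$, and none of these edges has an auxiliary endpoint. It therefore suffices to show that, in both graphs, any two $U$-vertices indexed by $S(\mathbf W)$ are joined by a path with auxiliary interior.

In $\mathcal M_0$, the outer path provides these connections. In $\mathcal M_I$, the outer paths provide them for every pair except possibly $U_1,U_2$. Suppose $1,2\in S(\mathbf W)$ and (1) fails.

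- If some $i\in I$ is missing from $S(\mathbf W)$, connect the pair through the first path, $U_i$, and the second path.
- Otherwise $S(\mathbf W)$ contains an index outside $I\cup\{1,2\}$. The first vertex of the third path is then anterior to $\mathbf W$, and it joins $U_2$ to the first path.

All vertices used are anterior to $\mathbf W$. This proves the claim.

*Counting tests.* Run the algorithm on $\mathcal M_0$ and $\mathcal M_I$ with the same random choices. With probability at least $1/3$, both outputs are correct, and hence different. The runs coincide until a test satisfying (1) is made. So the run on $\mathcal M_0$ makes such a test with probability at least $1/3$.

A test satisfies (1) for at most one $I$. Summing over the $2^{m-2}$ choices of $I$ gives at least $2^m/12$ tests in expectation. ∎
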